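# Shared-Support PAC-Bayes Analysis for Multi-view Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-view learning is expected to help because different views fail on different examples. Generalization bounds have had difficulty confirming this, since they charge for the complexity of every view. This paper considers support vector machines (SVMs) trained separately on the views of one i.i.d. sample and shows that the relevant quantity is the overlap of their support sets. For three SVMs and $m$ examples, the error of the majority vote is, with high probability, at most the fraction of examples on or inside the margin in at least two views, plus $O(m^{-1/2})$. This holds for every distribution, kernel and regularization parameter. When the margin targets are randomized, however slightly, the support sets estimate the entire joint law of margin violations. For arbitrarily many views, we obtain PAC-Bayes bounds with no complexity term for the view classifiers. Hard-margin SVM constructions show that the square-root remainder, its exponential dependence on the number of views, and the $1/\ln m$ rate for many views are all necessary for these statistics. We also give a randomized view-consistency SVM whose fraction of support vectors equals its Gibbs error up to $O(m^{-1/2})$.

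*Key words:* Multi-view Learning, PAC-Bayes Analysis, Stability, Sample Compression

## 1. Introduction

An object often has several descriptions, such as the text, images and links of a web page. A classifier can be trained on each description and the predictions can be combined. The combination is useful when the classifiers seldom fail together. A theory of multi-view learning should be able to recognize this situation from the training data.

Sun et al. [1] sought such evidence in PAC-Bayes analysis. Building on view-consistency priors [2] and stability-based priors [3], they compared multi-view and single-view bounds in tightness and in their ability to select models. They found that the stability-based bound becomes loose when regularization is weak. Moreover, a smaller upper bound need not indicate a smaller error. Proving that one classifier is better than another requires bounds from both sides.

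PAC-Bayes bounds for multi-view votes do account for joint errors [4, 5], but they contain a divergence between a posterior and a prior in each view. Out-of-bag bounds avoid that term by withholding examples [6]. Stable sample compression gives sharp results for one SVM [7, 8], including two-sided ones [9, 10]. Applied to a vote, however, compression bounds count all the examples needed to reconstruct the voters, as in [11]. For several SVMs this is the *union* of their support sets, which grows with each added view.

This paper shows that the union can be replaced by *intersections*, and determines the price of doing so. The main contributions are as follows.

- For a fixed number of separately trained SVMs with randomized margin targets, the support sets estimate the joint law of margin violations to within $O(\sqrt K/m)$, where $K\ge1$ bounds the total number of support vectors. The resulting upper bounds on the error of votes also hold for ordinary SVMs. No independence between views is assumed.
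- For arbitrarily many such views, we give a PAC-Bayes bound that charges only for the weights placed on the views. It estimates the distribution of the vote at rate $O(1/\ln m)$ when the divergence of those weights from their prior is bounded.
- We prove that these dependences cannot be improved for support statistics, even for hard-margin SVMs.
- With Gaussian margin targets, the estimated quantities are exactly Gibbs errors. This gives two-sided comparisons of multi-view and single-view classifiers without a validation set.

Section 2 reviews the setting and related bounds. Section 3 proves the general bounds, and Section 4 specializes them to SVMs. Section 5 studies their tightness and Section 6 concludes. Longer derivations are in the appendices.

## 2. Preliminary Work

### 2.1. Multi-view Learning

Let $S=(z_1,\dots,z_m)$ be drawn i.i.d. from $\mathcal D$. An example $z$ contains views $\mathbf x_1,\dots,\mathbf x_V$, a label $y\in\{-1,1\}$, and any auxiliary random numbers used in training. View $v$ has a fixed feature map $\phi_v$ into a Hilbert space. A concatenation of views may itself serve as a view. All maps are assumed measurable.

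Given a signed feature vector $\psi(z)$ and a real margin target $\xi(z)$, an SVM computes

$$\mathbf u(S)=\arg\min_{\mathbf u}\ \frac12\|\mathbf u\|^2+C\sum_{i=1}^m\big(\xi(z_i)-\mathbf u^{\mathsf T}\psi(z_i)\big)_+ . \tag{1}$$

We allow $C=\infty$, meaning hard constraints, provided that every finite sample is almost surely feasible. For view $v$ we take $\psi=y\phi_v(\mathbf x_v)$. As in [1], there is no separate bias term.

We call the SVM *ordinary* if $\xi=1$. We call it *generic* if the conditional law of $\xi$ given $\psi$ has no atoms. For instance, $\xi=1+\eta U$ is generic for any $\eta>0$ when $U$ is an independent uniform variable on $[0,1]$.

### 2.2. PAC-Bayes Bounds

Let $E_{Q,\mathcal D}$ and $E_{Q,S}$ be the true and empirical errors of the Gibbs classifier with posterior $Q$. Write $\mathrm{KL}_+(q\|p)$ for the Bernoulli relative entropy if $p>q$, and $0$ otherwise.

**Theorem 1** (Langford [12, Theorem 5.1])**.** *For any $\mathcal D$, any prior $P$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, every $Q$ satisfies*

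$$\mathrm{KL}_+(E_{Q,S}\|E_{Q,\mathcal D})\le\frac{\mathrm{KL}(Q\|P)+\ln\frac{m+1}{\delta}}{m}. \tag{2}$$

Suppose that replacing one example moves the weight vector by at most $\beta$. For a unit-variance Gaussian posterior, the stability-based prior of [3] makes the divergence in (2) of order at most $m\beta^2\ln(2/\delta)$. For (1) with unit-norm features, the available estimate of $\beta$ is of order $C$. The resulting complexity term therefore does not vanish when $C$ is fixed and $m$ grows.

### 2.3. Single-view Compression Bounds

We use a different form of stability: deleting examples that are not support vectors changes nothing. Below, $S_I$ is the subsample indexed by $I$, with its indices retained.

**Definition 1.** A *stopping scheme* for $\mathcal D$ consists of a rule $\kappa$ that selects indices from any finite sample, and a rule $A$ that assigns a set of examples to any finite sample. Neither rule depends on the order of the sample. For every $n$, for $\mathcal D^n$-almost every $S$, and for every $I\subseteq[n]$, we require

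$$\kappa(S)=I\iff \kappa(S_I)=I\ \text{ and }\ z_i\notin A(S_I)\text{ for all }i\notin I. \tag{3}$$

The *support* is $\kappa(S)$ and the *violation region* is $A(S_{\kappa(S)})$.

This is a non-degenerate stable compression scheme in the sense of scenario optimization [10]. It is also a fixed-sample counterpart of a stopping set [13, 14].

**Lemma 1** (after Campi and Garatti [9, 10])**.** *For a stopping scheme, let $k$ be the size of the support and $p$ the probability of the violation region. For every $K\ge1$ and $x>0$,*

$$\Pr\big(k\le K,\ |mp-k|\ge x+1\big)\le2\exp\left(-\frac{x^2}{8K+4x}\right). \tag{4}$$

*Furthermore, $\mathrm{KL}_+(k/m\|p)\le\frac1m\ln\frac{m+1}{\delta}$ with probability at least $1-\delta$.*

The substance of this lemma, and the method of comparing different sample sizes, are due to those authors. Appendix A proves the form used here.

## 3. Shared-Support Bounds for Multi-view Algorithms

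Give each view $v$ a stopping scheme, and run all the schemes on the same sample. Write $\kappa_v$ and $A_v$ for the resulting supports and violation regions.

Lemma 1 does not apply to an intersection of regions, because an example that supports only one view can still alter the intersection. It does apply to unions, as is familiar for stopping sets.

**Lemma 2.** *For any finite set $J$ of views, there is a stopping scheme with support $\bigcup_{v\in J}\kappa_v$ and violation region $\bigcup_{v\in J}A_v$.*

*Proof.* For a sample $T$, let $\kappa(T)$ and $A(T)$ be the unions of the individual supports and violation regions computed from $T$. Applying (3) to $S$ and then to $S_I$ shows that $\kappa_v(S)\subseteq I$ implies $\kappa_v(S_I)=\kappa_v(S)$.

Suppose that $\kappa(S)=I$. Each view then has the same support and region on $S_I$ as on $S$. Hence $\kappa(S_I)=I$, and the other examples avoid $A(S_I)$.

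Conversely, suppose that the right side of (3) holds. For each $v$, all examples outside $\kappa_v(S_I)$ avoid the region that view $v$ computes from $S_I$. Thus (3) gives $\kappa_v(S)=\kappa_v(S_I)$, and taking unions gives $\kappa(S)=I$. □

### 3.1. The Bound for a Fixed Number of Views

For $g:\{0,1\}^V\to\mathbb R$, define

$$R(g)=\mathbb E_{z\sim\mathcal D}\,g\big((\mathbf 1[z\in A_v])_{v}\big),\qquad \widehat R(g)=\frac1m\sum_{i=1}^m g\big((\mathbf 1[i\in\kappa_v])_{v}\big).$$

The second quantity needs only the support sets. Every $g$ has a unique expansion

$$g(\mathbf b)=\sum_{J\subseteq[V]}c_J\prod_{v\in J}(1-b_v),$$

and we set $w(g)=\sum_{J\ne\emptyset}|c_J|$. The conjunction of two bits has $w=3$, and the majority of three has $w=5$. If $g$ takes values in $[0,1]$, Möbius inversion gives $|c_J|\le2^{|J|-1}$ for $J\ne\emptyset$, so $w(g)\le3^V/2$.

**Theorem 2.** *Consider $V$ stopping schemes for any distribution $\mathcal D$. Fix $K\in[m]$ and $\delta\in(0,1]$, and put*

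$$L=\ln\frac{2^{V+1}}\delta,\qquad \varepsilon_K=\frac{1+\sqrt{8KL}+4L}{m}.$$

*With probability at least $1-\delta$, either $|\kappa_1\cup\dots\cup\kappa_V|>K$ or*

$$|R(g)-\widehat R(g)|\le w(g)\,\varepsilon_K\quad\text{for all }g. \tag{5}$$

*Proof.* Define

$$\Delta_J=\mathcal D\Big(\bigcup_{v\in J}A_v\Big)-\frac1m\Big|\bigcup_{v\in J}\kappa_v\Big|. \tag{6}$$

The expansion of $g$ gives $\widehat R(g)-R(g)=\sum_{J\neq\emptyset}c_J\Delta_J$. By Lemma 2, inequality (4) applies to each nonempty $J$. The choice $x=\sqrt{8KL}+4L$ satisfies $x^2\ge L(8K+4x)$, so each $J$ fails with probability at most $2e^{-L}$. A union bound finishes the proof. □

Taking $K=m$ makes (5) unconditional. Replacing $\delta$ by $\delta/m$ allows $K$ to be chosen after training.

### 3.2. The Bound for Arbitrarily Many Views

Consider a countable family of views with a fixed prior $\pi$. For weights $\rho$ on the views, define

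$$\theta_\rho(z)=\rho\{v:z\in A_v\},\qquad \widehat\theta_{\rho,i}=\rho\{v:i\in\kappa_v\}.$$

Let $\mu_\rho$ be the law of $\theta_\rho(z)$ under $\mathcal D$, and let $\widehat\mu_\rho$ be the empirical law of the $\widehat\theta_{\rho,i}$. Their Wasserstein distance $W_1$ is the largest difference between their expectations of a 1-Lipschitz function.

**Theorem 3.** *Consider any countable family of stopping schemes for $\mathcal D$, and put $\Lambda=\mathrm{KL}(\rho\|\pi)+\ln(6/\delta)$. With probability at least $1-\delta$, the following hold for all $\rho$ with $\Lambda<m$, all integers $j\ge1$, and all $t,\gamma\in(0,1]$:*

$$\left|\int(1-\theta)^j\,d\mu_\rho-\int(1-\theta)^j\,d\widehat\mu_\rho\right|\le6\sqrt{\frac{j\Lambda}m}, \tag{7}$$

$$W_1(\mu_\rho,\widehat\mu_\rho)\le\frac{30}{\ln(m/\Lambda)}, \tag{8}$$

$$\mu_\rho\{\theta\ge t\}\le\widehat\mu_\rho\{\theta>t-\gamma\}+9\left(\frac\Lambda m\right)^{\gamma/720}. \tag{9}$$

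The derivation is in Appendix B, and the constants are not optimized. The passage from moments to Wasserstein distance is the polynomial approximation argument used by Kong and Valiant [15].

Neither the number of views nor the complexity of their classifiers appears, apart from the divergence of $\rho$ from $\pi$. In particular, Markov's inequality and (7) with $j=1,2$ give

$$\mu_\rho\{\theta\ge\tfrac12\}\le4\,\mathbb E_{v,v'\sim\rho}\frac{|\kappa_v\cap\kappa_{v'}|}{m}+82\sqrt{\frac\Lambda m}. \tag{10}$$

This has the form of the second-order bounds in [5, 6]. Shared support vectors replace empirical joint errors, and every classifier is trained on the full sample.

## 4. Specializing the Bounds to Multi-view SVMs

**Lemma 3.** *A generic SVM defines a stopping scheme. Its support consists of the examples with positive dual coefficient, and its violation region is $\{z:\mathbf u(S)^{\mathsf T}\psi(z)<\xi(z)\}$.*

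*Proof.* A vector $\mathbf u$ solves (1) exactly when $\mathbf u=\sum_i\alpha_i\psi(z_i)$ for finite coefficients $\alpha_i\in[0,C]$ such that $\alpha_i=0$ above the target and $\alpha_i=C$ below it.

Condition on the feature vectors. For each linearly dependent subfamily, fix one nontrivial relation. The corresponding targets satisfy that relation with probability zero. Hence the feature vectors whose targets are met with equality are almost surely linearly independent. The coefficients are therefore unique, for $S$ and for all its subsamples.

If $\kappa(S)=I$, restricting the coefficients to $I$ solves the problem on $S_I$, and the other examples meet their targets. Conversely, if all examples outside $I$ meet their targets under $\mathbf u(S_I)$, extending its coefficients by zeros solves the problem on $S$. This proves (3). □

The upper bounds survive when the randomization is removed. For ordinary SVMs, let

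$$B_i=\{v:\mathbf u_v^{\mathsf T}\psi_v(z_i)\le1\}$$

be the set of views in which example $i$ lies on or inside the margin.

**Corollary 1.** *Train $V$ ordinary SVMs on the same sample, with any fixed kernels and regularization parameters. For any $\mathcal D$, each statement below holds with probability at least $1-\delta$.*

*(a) If $V$ is odd and $K$ is fixed, either more than $K$ of the sets $B_i$ are nonempty, or the majority vote has error at most*

$$\frac{\#\{i:|B_i|>V/2\}}m+w(\mathrm{Maj}_V)\,\varepsilon_K .$$

*(b) For all $\rho$ with $\Lambda<m$ and all $\gamma\in(0,1]$, the $\rho$-weighted vote has error at most*

$$\frac{\#\{i:\rho(B_i)>1/2-\gamma\}}m+9(\Lambda/m)^{\gamma/720}.$$

*Proof.* Use targets $1+\eta U_i$ and let $\eta\downarrow0$ along a sequence. The perturbed solutions $\mathbf u_v^\eta$ converge to $\mathbf u_v$. For finite $C$, this follows from strong convexity, because the objective changes uniformly by at most $Cm\eta$. For $C=\infty$, it follows because $\mathbf u^\eta_v$ is feasible for the ordinary problem and has norm at most $(1+\eta)\|\mathbf u_v\|$.

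For small $\eta$, every perturbed support vector $i$ of view $v$ has $v\in B_i$. Every fixed test example misclassified by $\mathbf u_v$ eventually belongs to the perturbed violation region. By Fatou's lemma over the test example, a failure of (a) or (b) implies a failure of (5) or (9) for all sufficiently small $\eta$. A second application, over the sample, bounds the failure probability by $\delta$. □

A margin violation need not be an error. Gaussian targets remove this distinction for Gibbs classifiers.

**Corollary 2.** *Suppose that the feature vectors are almost surely nonzero. Train view $v$ with targets $\xi_v=\|\phi_v(\mathbf x_v)\|G_v$, using independent standard Gaussians for all examples and views. Let $Q=\prod_v\mathcal N(\mathbf u_v,\mathbf I)$. Then Theorem 2 holds with $R(g)$ equal to the expectation of $g$ on the pattern of classification errors under $Q$ and $\mathcal D$.*

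*Proof.* Fix the views and label of a test example. The violation events are independent, with probabilities $\Phi(-\mathbf u_v^{\mathsf T}\psi_v/\|\psi_v\|)$, where $\Phi$ is the standard normal distribution function. The error events under $Q$ have the same joint law. Now apply Lemma 3. □

In infinite dimension, Gaussian posteriors are understood as Gaussian processes on the feature vectors.

### 4.1. A Randomized View-Consistency Regularization

View consistency can also be imposed on the labeled sample without losing the certificate. We use the familiar correspondence between noise and regularization [16]. Write $\phi=(\phi_1(\mathbf x_1),\phi_2(\mathbf x_2))$ and fix $\tau\ge0$. Give each example independent standard Gaussians $\zeta$ and $G$, and solve (1) with

$$\psi=y\big((1+\tau\zeta)\phi_1(\mathbf x_1),\ (1-\tau\zeta)\phi_2(\mathbf x_2)\big),\qquad \xi=\|\phi\|G. \tag{11}$$

Put $f_v=\mathbf u_v^{\mathsf T}\phi_v(\mathbf x_v)$. For a fixed weight vector and a fixed labeled example,

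$$\mathbf u^{\mathsf T}\psi-\xi\ \sim\ \mathcal N\big(y(f_1+f_2),\ \|\phi\|^2+\tau^2(f_1-f_2)^2\big). \tag{12}$$

For $\tau>0$, the expected loss therefore increases with the disagreement $|f_1-f_2|$ at any fixed combined score. For $\tau=0$, the algorithm is a single-view SVM with Gaussian targets on the concatenation.

**Corollary 3.** *Suppose that $\phi\ne0$ almost surely, and fix $\tau\geq0$ and $0<C<\infty$. Let $k$ be the number of support vectors of (11). Put $\tilde{\mathbf u}=(\mathbf u_1,-\mathbf u_2)$ and $Q=\mathcal N(\mathbf u,\mathbf I+\tau^2\tilde{\mathbf u}\tilde{\mathbf u}^{\mathsf T})$. Each of the following holds with probability at least $1-\delta$:*

$$\mathrm{KL}_+\left(\frac km\,\Big\|\,E_{Q,\mathcal D}\right)\le\frac{\ln\frac{m+1}\delta}m, \tag{13}$$

$$\left|E_{Q,\mathcal D}-\frac km\right|\le\frac1m+\sqrt{\frac{12\ln(2/\delta)}m}. \tag{14}$$

*Proof.* The signed score under $Q$ has the law (12). Thus the probability of the violation region is $E_{Q,\mathcal D}$. Apply Lemmas 3 and 1 with $K=m$, noting that only $x\le m$ matters in (4). □

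### 4.2. Remarks on the Bounds

**Comparison with single-view learning.** Train $M$ instances of (11), including any desired settings with $\tau=0$. By (14) and a union bound, the instance with the fewest support vectors has Gibbs error within $O(\sqrt{\ln(2M/\delta)/m})$ of the best one. A difference in support fractions that exceeds the two confidence radii proves a difference in true Gibbs errors. Corollary 2 allows votes to enter the same comparison.

**Comparison with previous multi-view bounds.** Inequality (13) has the right side of (2) with no divergence term, for every $C$. For votes, suppose that three support sets are disjoint and each contains a third of the sample. A compression bound based on their union is vacuous, and the compression bound for each view is about $1/3$. Theorem 2 bounds the probability of a majority violation by $O(m^{-1/2})$.

**Scope.** These results do not cover the squared co-regularizer of [1], under which every example can affect the solution. We also do not use the stability estimate in [1, Theorem 9], which needs an additional hypothesis. If the two views coincide on the training examples, that penalty vanishes at the solution, so increasing its coefficient cannot drive the stability coefficient to zero.

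## 5. Tightness of the Bounds

A test set would estimate a rare joint error without a term that depends on the individual error rates. It would also estimate a majority vote at a rate independent of $V$. We show that support sets can do neither in general.

All SVMs in this section have $C=\infty$ and targets $1+\eta U$. Dividing each feature vector by its target makes them ordinary hard-margin SVMs.

### 5.1. The Square-Root Term

**Theorem 4.** *For every odd $n\ge3$ and every $m\ge10^5n^2$, there are a distribution and three generic hard-margin SVMs for which the following event has probability at least $1/400$. Each SVM has at most $n+1$ support vectors, the support sets are pairwise disjoint, and the first two SVMs both misclassify a set of probability at least $\sqrt n/(9m)$.*

Thus the term $\sqrt K/m$ is necessary even when no support vector is shared. Multiplying the empirical term by a constant cannot remove it. The proof in Appendix D makes two SVMs follow a random walk and its backward dual, a pairing known from the theory of coalescing walks [17].

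### 5.2. The Number of Views

**Theorem 5.** *(a) Let $h\ge3$ be odd, $V=3h$, $K=5\cdot2^h$ and $m\ge10K$. There are a distribution and $V$ generic hard-margin SVMs whose supports almost surely have a union of size at most $K$, and for which*

$$\mathbb E\,\big|R(\mathrm{Maj}_V)-\widehat R(\mathrm{Maj}_V)\big|\ge\frac{2^{V/6}}{15\sqrt V}\cdot\frac{\sqrt K}m .$$

*(b) For every $m\ge400$, there are a distribution and at most $3\log_2m$ generic hard-margin SVMs such that, for uniform $\rho$,*

$$\Pr\left(W_1(\mu_\rho,\widehat\mu_\rho)\ge\frac1{9600\log_2m}\right)\ge\frac18 .$$

Part (a) shows that the factor in Theorem 2 must grow exponentially with $V$, even for the majority rule. Part (b) and (8) identify the worst-case Wasserstein rate as $\Theta(1/\ln m)$ when $\rho=\pi$.

The proof is in Appendix E. Parity is a classical obstruction to leave-one-out estimation [18]. Lemma 1 rules out this obstruction for the violation region of one SVM, so the construction divides a parity among logarithmically many views.

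## 6. Conclusion

For generic SVMs trained separately on a common sample, the overlaps of the support sets reveal how the views fail together. This yields error bounds for votes of ordinary SVMs and two-sided certificates for Gibbs classifiers trained with Gaussian targets. The bounds need no control of dimension, weight norms or uniform stability.

The lower bounds use specially constructed kernels, and their margins can be very small. They concern the support statistics studied here, not every possible estimator. It remains open whether a large-margin assumption permits a better dependence on the number of views.

## A. Proof of Lemma 1

For $T\sim\mathcal D^k$, let $F_k$ be the law of $\mathcal D(A(T))$ restricted to the event that all of $T$ is selected. By (3), the joint law of $(k,p)$ at sample size $n$ is

$$\binom nk(1-p)^{n-k}F_k(dp).$$

This law has total mass one. At sample size $m$, the event $p=1$ forces $k=m$ almost surely and causes no deviation. On $p<1$, define

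$$M_n=\frac{\binom nk}{\binom mk}(1-p)^{n-m},$$

and set $M_n=0$ otherwise. Comparing the two laws gives $\mathbb EM_n\le1$ for every $n\ge0$.

Put $t=x/(4K+2x)$, $r=\lceil tm\rceil$ and $b=x/(2m)$. Then $t\le1/2$ and $2tK\le x/2$.

Suppose that $k\le K$ and $mp-k\ge x+1$. For $0\le j<r$,

$$\frac k{m-j}\le\frac{k+2tK}m\le p-b.$$

In particular $b\le p$, and

$$M_{m-r}=\prod_{j=0}^{r-1}\frac{1-k/(m-j)}{1-p}\ge\left(1+\frac b{1-b}\right)^r\ge e^{rb}.$$

Suppose instead that $k\le K$ and $k-mp\ge x+1$. For $1\le j\le r$,

$$\frac k{m+j}\ge\frac km\left(1-\frac jm\right)\ge\frac{k-tK-1}m\ge p+b.$$

Therefore

$$M_{m+r}=\prod_{j=1}^r\frac{1-p}{1-k/(m+j)}\ge(1-b)^{-r}\ge e^{rb}.$$

Since $rb\ge x^2/(8K+4x)$, Markov's inequality proves (4).

For the last assertion, suppose that $k/m<p<1$. Summing over the time of the $(k+1)$-st success gives

$$\begin{aligned}\sum_{n=k}^m\binom nkp^{k+1}(1-p)^{n-k}&=\Pr\big(\mathrm{Bin}(m+1,p)\ge k+1\big)\\&\ge p\Pr\big(\mathrm{Bin}(m,p)\ge k\big)\\&\ge p\Pr\big(\mathrm{Bin}(m,k/m)=k\big).\end{aligned}$$

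Dividing by $p\Pr(\mathrm{Bin}(m,p)=k)$ yields $\sum_{n=0}^mM_n\ge e^{m\mathrm{KL}_+(k/m\|p)}$. The sum has expectation at most $m+1$, and Markov's inequality completes the proof. □

## B. Derivation of Theorem 3

**Moments.** For a tuple $J$ of $j$ views, define $\Delta_J$ by (6) and put $Y_J=(m|\Delta_J|-1)_+$. Lemmas 1 and 2 give $\Pr(Y_J\ge x)\le2e^{-x^2/(12m)}$. Integrating this tail gives $\mathbb Ee^{Y_J^2/(24m)}\le3$.

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\mathbb E_{J\sim\pi^j}\,e^{Y_J^2/(24m)}\le\frac{3\cdot2^j}\delta\quad\text{for all }j\ge1.$$

On this event, the change-of-measure inequality gives, for every $\rho$,

$$\mathbb E_{J\sim\rho^j}Y_J^2\le24m\left(j\,\mathrm{KL}(\rho\|\pi)+\ln\frac{3\cdot2^j}{\delta}\right)\le24mj\Lambda.$$

The quantity $(1-\theta_\rho(z))^j$ is the probability that $z$ avoids the regions of $j$ views drawn independently from $\rho$. The same interpretation holds for supports. Hence the left side of (7) equals

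$$|\mathbb E_{J\sim\rho^j}\Delta_J|\le\frac1m+\sqrt{\frac{24j\Lambda}m}\le6\sqrt{\frac{j\Lambda}m}.$$

**Polynomials.** We use two classical facts [19]. Jackson's theorem approximates any $\ell$-Lipschitz function on $[0,1]$ to within $\ell/(d+1)$ by a polynomial of degree at most $d$. Bernstein's inequality states that a polynomial of degree at most $d$ which is bounded by one on $[0,1]$ is bounded by $(3+2\sqrt2)^d$ on the complex ellipse $|x|+|x-1|\le3$.

This ellipse contains the unit disk. By Cauchy's estimate, each coefficient of such a polynomial has modulus at most $6^d$.

Put $T=\ln(m/\Lambda)$. Let $P$ have degree $d\le T/10$ and satisfy $|P|\le1$ on $[0,1]$. Expanding it in $x=1-\theta$ and using (7) gives

$$\left|\int P\,d(\mu_\rho-\widehat\mu_\rho)\right|\le6^{d+1}d^{3/2}e^{-T/2}\le6\cdot12^de^{-T/2}\le6e^{-T/4}. \tag{15}$$

**Wasserstein distance.** We may assume $T>30$. Let $f$ be 1-Lipschitz with $f(1/2)=0$. Its Jackson approximant of degree $d=\lfloor T/10\rfloor$ is bounded by one. Thus

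$$W_1(\mu_\rho,\widehat\mu_\rho)\le\frac2{d+1}+6e^{-T/4}\le\frac{30}T.$$

**Thresholds.** Consider the ramp that is zero below $t-\gamma$, one above $t$, and linear in between. Approximate it to within $1/4$ by a polynomial $P_0$ of degree at most $\lfloor4/\gamma\rfloor$. Then $q=\frac23(P_0+\frac14)$ takes values in $[0,1]$. It is at most $1/3$ for $\theta\le t-\gamma$ and at least $2/3$ for $\theta\ge t$.

Let $r=\lfloor\gamma T/40\rfloor$ and $P(\theta)=\Pr(\mathrm{Bin}(r,q(\theta))>r/2)$. This polynomial has degree at most $T/10$ and takes values in $[0,1]$. Hoeffding's inequality gives

$$\mathbf 1[\theta\ge t]-e^{-r/18}\le P(\theta)\le\mathbf 1[\theta>t-\gamma]+e^{-r/18}.$$

By (15), the remainder in (9) is at most $2e^{-r/18}+6e^{-T/4}\le9e^{-\gamma T/720}$. □

## C. Construction of the Hard-Margin SVMs

Let an example consist of an *atom* from a finite set and an independent mark $U$, uniform on $[0,1]$. An atom is *present* if it occurs in the sample. Its *top copy* is its sampled copy with the largest mark. We specify the signed features $\psi_v$ directly. To obtain labeled data, draw an independent sign $y$ and use features $y\psi_v$.

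A *program* is a list of distinct atoms, numbered $1,\dots,N$, together with affine forms

$$e_j=c_j+\sum_{i<j}L_{ji}s_i$$

that have integer coefficients. If $a_j$ indicates that atom $j$ is present, the *run* of the program is defined recursively by $s_j=a_j(e_j)_+$.

**Lemma 4.** *Give each view a program and its own anchor atom, where anchors occur in no program. There are generic hard-margin SVMs for which, almost surely, only top copies can be support vectors. Whenever all anchors are present, the following also hold in each view.*

*(a) Suppose that $e_j>0$ in the run. If atom $j$ is present, its top copy is a support vector, and exactly its copies with larger marks are violated. If it is absent, all its copies are misclassified.*

*(b) If $e_j<0$, no copy of atom $j$ is a support vector or is violated. The same holds for atoms that are neither in this view's program nor its anchor.*

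*Proof.* Use targets $\xi=1+\eta U$ and write the weight vector as $\mathbf u=(\lambda^js_j)_{j=0}^N$, where $\lambda>0$ is small. Choose the features so that the constraints are

$$\begin{cases}s_0\ge\xi&\text{for the anchor},\\ 2s_j-2\sum_{1\le i<j}L_{ji}s_i+(1-2c_j)s_0\ge\xi&\text{for atom }j,\\ 2s_0\ge\xi&\text{for every other atom}.\end{cases}$$

This triangular system is always feasible. Among the copies of an atom, only the top copy can have a tight constraint.

We claim that, as $\lambda,\eta\to0$, the solution converges to $s_0=1$ and the run of the program, uniformly over samples containing the anchor. Suppose that the coordinates before $j$ converge. Given those coordinates, the constraints ending at $s_j$ restrict it to a half-line or leave it free. Let $g_j$ be the permitted value of least modulus.

Replace $s_j,\dots,s_N$ successively by their permitted values of least modulus. These values are bounded, and the resulting vector is feasible. Since the solution minimizes $\sum_i\lambda^{2i}s_i^2$, we obtain

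$$(s_j-g_j)^2\le s_j^2-g_j^2=O(\lambda^2).$$

The value $g_j$ converges to the value in the run, so induction proves the claim.

The limiting score of atom $j$ is $1+2(s_j-e_j)$. It is at least $3$ if $e_j<0$. It is at most $-1$ if $e_j>0$ and the atom is absent. Atoms outside the program, other than the anchor, have limiting score $2$. For small fixed $\lambda$ and $\eta$, this proves (b) and the absent case of (a).

Finally, suppose that $e_j>0$ and atom $j$ is present. Deleting all its copies changes $s_j$ from approximately $e_j$ to approximately zero. Some copy must therefore be a support vector. It is the top copy and its constraint is tight, which proves the rest of (a). □

## D. Proof of Theorem 4

Take atoms $(t,x)$ with $1\le t\le n$ and $-n\le x\le n$, each of mass $(\ln2)/m$. Divide the remaining mass equally among three anchors. Let $a(t,x)$ indicate presence. Define a forward path and a backward path by

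$$X_0=0,\qquad X_t=X_{t-1}+a(t,X_{t-1}),$$

$$Y_n=\frac{n-1}2,\qquad Y_{t-1}=Y_t-a(t,Y_t).$$

Each path reads $n$ atoms.

**Realizing the paths.** Put $o(t,x)=\mathbf 1[X_{t-1}=x]$ and $s(t,x)=a(t,x)o(t,x)$, with $s=0$ outside the grid. Then $o(1,x)=\mathbf 1[x=0]$ and

$$o(t+1,x)=o(t,x)-s(t,x)+s(t,x-1).$$

Thus $o(t,x)$ is an integer affine form in earlier values of $s$. List the atoms by increasing $t$ and set $e(t,x)=2o(t,x)-1$. The resulting program has $e>0$ exactly on the forward path.

The backward path is realized in the same way, with $t$ decreasing. Give the third view the empty program and apply Lemma 4.

**Contacts.** The paths read the same atom at time $t$ exactly when $X_{t-1}=Y_t$. Let $N_0$ and $N_1$ count the absent and present atoms read by both paths.

Compare the statements $X_{t-1}\le Y_{t-1}$ and $X_t\le Y_t$. Both are true if $X_{t-1}<Y_t$, and both are false if $X_{t-1}>Y_t$. At a contact, both are true exactly when the common atom is absent. Their truth value is therefore constant in $t$, which gives

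$$N_0N_1=0. \tag{16}$$

**Counting contacts.** First suppose that the presence bits are independent and fair. The variables $X_{t-1}$ and $Y_t$ and the bits at time $t$ are independent. Also, $X_{t-1}+Y_n-Y_t$ has law $\mathrm{Bin}(n-1,1/2)$. Hence

$$\mathbb EN_0=\frac n2\cdot2^{1-n}\binom{n-1}{(n-1)/2}\ge\sqrt{\frac n8}.$$

Sum $1-2a$ over the forward path, over the backward path, and over their union. Each sum is obtained by reading distinct fair bits adaptively. By orthogonality of martingale increments, their second moments are at most $n$, $n$ and $2n$. The first two sums minus the third equal $N_0-N_1$. Using (16),

$$\mathbb EN_0^2\le\mathbb E(N_0-N_1)^2\le(2+\sqrt2)^2n\le12n.$$

The Paley–Zygmund inequality now gives $\Pr(N_0\ge\sqrt{n/32})\ge1/384$.

**Returning to the sample.** The grid has total mass $q\le3\cdot10^{-5}$. The total variation distance between $\mathrm{Bin}(m,q)$ and $\mathrm{Poisson}(mq)$ is at most $q$ [20]. With a Poisson number of grid examples, the presence bits are independent and fair. The probability that an anchor is missing is at most $3(3/4)^m$.

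Consequently, with probability at least $1/400$, all anchors are present and $N_0\ge\sqrt{n/32}$. On this event, (16) gives $N_1=0$. By Lemma 4, the supports are disjoint and have size at most $n+1$. The first two SVMs both misclassify all $N_0$ contact atoms, whose total mass is at least

$$\frac{\ln2}m\sqrt{\frac n{32}}\ge\frac{\sqrt n}{9m}.\qquad\square$$

## E. Proof of Theorem 5

**Distribution.** Put $N=2^h$ and $V=3h$, and suppose that $m\ge50N$. Give each leaf of a complete binary tree of height $h$ an atom of mass $1/m$. Give each node of height $j\in\{1,\dots,h-1\}$ a set of $j$ helper atoms, each of mass $4j/m$.

Since $\sum_{j\ge1}j^22^{-j}=6$, these atoms have total mass at most $25N/m\le1/2$. Divide the remainder equally among $V$ anchors. The event $\mathcal E$ that all anchors are present has probability at least $1-Ve^{-m/(2V)}\ge0.99$. There are at most $N+2N+V\le5N$ atoms, so the union of the supports given by Lemma 4 has size at most $5N$.

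**Computing parities.** For a node $B$ of height $j$, let $\sigma_0$ be the number of present leaves below it. Its $i$-th helper has form $\sigma_{i-1}-2^{j-i}$ and run value $s_i$, and we set $\sigma_i=\sigma_{i-1}-2s_i$. This is the usual folding construction for rectified linear units [21].

Write $\sigma_B=\sigma_j$, which is always an integer. If all helpers of $B$ are present, then $0\le\sigma_i\le2^{j-i}$ at every step. In that case $\sigma_B\in\{0,1\}$ is the parity of $\sigma_0$.

**Programs.** For a leaf $c$ and $0\le j<h$, let $B_j(c)$ be the sibling of its ancestor at height $j$. These $h$ subtrees partition the leaves other than $c$. Fix signs $\epsilon_{c,j}\in\{-1,1\}$.

For each height $j$ and each side, left or right, create one view. Its program has three stages.

1. List, with form $e=1$, the leaves below the nodes of height $j$ that are children on the chosen side.
2. List the helpers of those nodes, thereby computing their values $\sigma_B$.
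3. List each remaining leaf $c$ with form $e=\epsilon_{c,j}(2\sigma_{B_j(c)}-1)$.

Add $h$ views with empty programs and apply Lemma 4. Each leaf $c$ has a positive form in $h+n_c$ views, where $n_c$ counts its positive forms in the third stage. None of its forms is zero.

**The discrepancy.** Let $a_c$ indicate that leaf $c$ is present. Set $r_c=1$ if it is absent. Otherwise set $r_c=-U_c$, where $U_c$ is its largest sampled mark. In either case, $r_c/m$ is the mass of the copies of $c$ above all its sampled marks, minus $a_c/m$.

Let $g$ depend only on the number of ones in its argument, and suppose that it vanishes when this number is zero or one. On $\mathcal E$, a helper or anchor can be violated or selected in at most one view. Lemma 4 therefore gives

$$R(g)-\widehat R(g)=\frac1m\sum_cg(h+n_c)\,r_c. \tag{17}$$

Let $n_c^+$ be the value of $n_c$ when all signs are positive, and put $\Gamma=\sum_c(-1)^{n_c^+}r_c$. Call $c$ *bad* if a helper of some $B_j(c)$ is missing. With $\chi=(-1)^{\sum_ca_c}$, every other leaf satisfies

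$$(-1)^{n_c^+}=\chi(-1)^{a_c}.$$

Since $|r_c|\le1$ and $(-1)^{a_c}r_c\ge1-a_c$, it follows that

$$|\Gamma|\ge\#\{\text{absent leaves}\}-2\,\#\{\text{bad leaves}\}.$$

A leaf is absent with probability $(1-1/m)^m\ge1/3$. It is bad with probability at most $\sum_{j\ge1}je^{-4j}\le1/50$. Using $|\Gamma|\le N$, we obtain

$$\mathbb E\big[|\Gamma|\mathbf 1_{\mathcal E}\big]\ge N\left(\frac13-\frac1{25}-\frac1{100}\right)\ge\frac N4. \tag{18}$$

**Part (a).** Draw a fair sign $\omega$. For each leaf, draw its $h$ signs uniformly subject to their product being $\omega$. The values $\sigma_B$ and $r_c$ do not depend on these choices.

Given $S$ and $\omega$, the signs of the third-stage forms of $c$ are uniform subject to having product $\omega(-1)^{h-n_c^+}$. For uniform signs with prescribed product $s$, the majority is positive with probability $(1+sb_h)/2$. Here $b_h$ is the correlation between the majority and the product of $h$ independent fair signs. Flipping one sign changes the majority only when the others are tied, and their product is constant on that event. Thus

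$$|b_h|=2^{1-h}\binom{h-1}{(h-1)/2}\ge\frac1{\sqrt{2h}}.$$

For $g=\mathrm{Maj}_V$, we have $g(h+n_c)=\mathbf 1[n_c>h/2]$. On $\mathcal E$, equation (17) gives

$$\mathbb E_{\omega,\epsilon}\big[\omega(R(g)-\widehat R(g))\big]=\frac{(-1)^hb_h\Gamma}{2m}.$$

Take absolute values, average over $S$ and use (18). Some fixed choice of signs then satisfies

$$\mathbb E|R(g)-\widehat R(g)|\ge\frac N{8m\sqrt{2h}}\ge\frac{2^{V/6}}{15\sqrt V}\cdot\frac{\sqrt{5N}}m.$$

**Part (b).** Choose the largest odd $h$ with $50\cdot2^h\le m$. Then $h\ge3$, $N>m/200$ and $V\le3\log_2m$. Take all signs positive. Define $g(0)=g(1)=0$ and $g(k)=(-1)^{k-h}$ for $k\ge2$. As a function of $k/V$, its linear interpolation is $2V$-Lipschitz. On $\mathcal E$, equation (17) yields

$$W_1(\mu_\rho,\widehat\mu_\rho)\ge\frac{|\Gamma|}{2Vm}.$$

By (18) and $|\Gamma|\le N$, the event $\mathcal E\cap\{|\Gamma|\ge N/8\}$ has probability at least $1/8$. On that event the distance is at least $N/(16Vm)\ge1/(9600\log_2m)$. □

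## References

[1] S. Sun, M. Yu, J. Shawe-Taylor, L. Mao, Stability-based PAC-Bayes analysis for multi-view learning algorithms, Information Fusion 86–87 (2022) 76–92.

[2] S. Sun, J. Shawe-Taylor, L. Mao, PAC-Bayes analysis of multi-view learning, Information Fusion 35 (2017) 117–131.

[3] O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun, C. Szepesvári, PAC-Bayes bounds for stable algorithms with instance-dependent priors, in: Advances in Neural Information Processing Systems, 2018.

[4] A. Goyal, E. Morvant, P. Germain, M.-R. Amini, PAC-Bayesian analysis for a two-step hierarchical multiview learning approach, in: ECML PKDD, 2017, pp. 205–221.

[5] M. Hennequin, A. Zitouni, K. Benabdeslem, H. Elghazel, Y. Gaci, Multi-view weighted majority vote learning: Direct minimization of PAC-Bayesian bounds, arXiv:2411.06276.

[6] A. Masegosa, S. Lorenzen, C. Igel, Y. Seldin, Second order PAC-Bayesian bounds for the weighted majority vote, in: Advances in Neural Information Processing Systems, 2020.

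[7] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, in: Conference on Learning Theory, 2020.

[8] S. Hanneke, A. Kontorovich, Stable sample compression schemes: New applications and an optimal SVM margin bound, in: Algorithmic Learning Theory, 2021.

[9] M. C. Campi, S. Garatti, Compression, generalization and learning, Journal of Machine Learning Research 24 (2023).

[10] S. Garatti, M. C. Campi, Risk and complexity in scenario optimization, Mathematical Programming 191 (2022) 243–279.

[11] A. da Cunha, K. G. Larsen, M. Ritzert, Boosting, voting classifiers and randomized sample compression schemes, arXiv:2402.02976.

[12] J. Langford, Tutorial on practical prediction theory for classification, Journal of Machine Learning Research 6 (2005) 273–306.

[13] S. Zuyev, Stopping sets: Gamma-type results and hitting properties, Advances in Applied Probability 31 (1999) 355–366.

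[14] G. Last, I. Molchanov, Poisson hulls, arXiv:2212.02150.

[15] W. Kong, G. Valiant, Spectrum estimation from samples, Annals of Statistics 45 (2017) 2218–2247.

[16] C. M. Bishop, Training with noise is equivalent to Tikhonov regularization, Neural Computation 7 (1995) 108–116.

[17] F. Soucaliuc, B. Tóth, W. Werner, Reflection and coalescence between independent one-dimensional Brownian paths, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 36 (2000) 509–545.

[18] M. Kearns, D. Ron, Algorithmic stability and sanity-check bounds for leave-one-out cross-validation, Neural Computation 11 (1999) 1427–1453.

[19] R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.

[20] A. D. Barbour, P. Hall, On the rate of Poisson convergence, Mathematical Proceedings of the Cambridge Philosophical Society 95 (1984) 473–480.

[21] M. Telgarsky, Benefits of depth in neural networks, in: Conference on Learning Theory, 2016.
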